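\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem*{hypothesis}{Planted clique hypothesis}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^\top}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Las}{\mathsf{Las}}
\newcommand{\Cal}{\mathsf{Cal}}
\newcommand{\rs}{r_{\mathrm{stat}}}
\newcommand{\rc}{r_{\mathrm{comp}}}
\newcommand{\thl}{\hat\theta_{\mathrm{list}}}
\newcommand{\thp}{\hat\theta_{\mathrm{poly}}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{A Statistical--Computational Gap in Surrogate Assisted Semi-supervised Inference}
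\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Surrogate assisted semi-supervised (SAS) inference fits a sparse imputation model to $n$ labeled records and uses a cohort of $N$ records to transfer it to a much denser risk model. The bias of the debiased SAS estimator contains the product of an error from the labeled data and an error from the unlabeled data. We ask whether this product is necessary, and show for linear working models that the necessity is purely computational. Let $s$ be the sparsity of the imputation model, and let $k\ge s$ be the smaller of the sparsities of the risk model and the debiasing direction. With $L$ the logarithm of the dimension, the minimax rate for an individual prediction is
\[
n^{-1/2}+kL/N+sL/\sqrt{nN}.
\]
A polynomial time estimator attains the same expression with $\sqrt{ks}$ in place of $s$. Under the standard planted clique hypothesis, for $N\le n^2$ and polynomially large dimensions, no polynomial time estimator improves the latter rate by a power of $n$. Up to logarithms, $\sqrt n$-inference thus takes $k\sqrt n+s^2$ records in principle and $k\sqrt n+ks$ records in polynomial time. The gap occurs already for a single coefficient, and it vanishes if either the surrogates or the large unlabeled sample is removed. The upper bounds allow both working models to be mis-specified.
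\end{abstract}

\section{Introduction}

In electronic health records, a disease outcome $Y$ is usually known only for the few patients whose charts have been reviewed. The baseline predictors $X\in\R^p$ are recorded for everyone, and so are many surrogates $S\in\R^q$ of the outcome, such as codes and terms in clinical notes. \citet{HGC} observed that the regression of $Y$ on $(X,S)$ may be sparse even when the risk model, the regression of $Y$ on $X$, has more nonzero coefficients than there are labels. Their SAS procedure learns the first model from $n$ labels, imputes the outcome in a cohort of size $N$, fits the second model there, and corrects the bias of an individual prediction in one step.

Three sparsities enter their theory: $s$ for the imputation model, $s_\beta$ for the risk model and $s_u$ for the debiasing direction. Ignoring logarithms, their condition for $\sqrt n$-inference is
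\begin{equation}\label{eq:hgc}
s\ll\sqrt n,\qquad n(s_\beta^2+s_\beta s_u)\ll N^2,\qquad s\,s_u\ll N .
\end{equation}
The last requirement is peculiar to the surrogate assisted design. It charges the \emph{unlabeled} sample for the complexity of a model that is fitted to the \emph{labels}. It arises because the imputation error $\sqrt{s/n}$ is multiplied by the error $\sqrt{s_u/N}$ of the debiasing direction. We ask whether this product belongs to the problem or to the method. We study the identity link, for which no curvature term masks the product.

In supervised linear regression the corresponding question is well understood. The debiased Lasso \citep{ZZ,vdG,JM14} and its variants estimate a coefficient at the rate $n^{-1/2}+(s_\beta\wedge s_u)\log (p)/n$ in Gaussian models, and this is minimax when $p$ is large \citep{CG,JM18,BFZ}. For general loading vectors, \citet{XH} recently gave evidence of a computational barrier through low-degree polynomials and a reduction from sparse canonical correlation analysis. For one coefficient of a sparse supervised regression there is no such barrier.

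In the semi-supervised setting, the closest work is that of \citet{CZ}, who do not use surrogates. They obtain the rate $n^{-1/2}+s_u\log(p)/\sqrt{nN}$, replace the second term by its minimum with $s_\beta\log(p)/n$ when the slope is also sparse, and prove a lower bound of order $n^{-1/2}$. \citet{CYZ} study efficiency with surrogates in fixed dimension. We know of no earlier minimax rate, or computational lower bound, for the high dimensional linear model with surrogates.

We determine both rates. Write $k=s_\beta\wedge s_u$ and suppose $k\ge s$. The product term $\sqrt{ks/(nN)}$ can be reduced to $s/\sqrt{nN}$, and no further (Theorems \ref{thm:upper} and \ref{thm:lower}). In polynomial time the product is attainable, and under the planted clique hypothesis it is optimal when $N\le n^2$ (Theorems \ref{thm:upper} and \ref{thm:pc}). Hence the last condition in \eqref{eq:hgc}, with $s_u$ replaced by $k$, is a computational threshold.

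Our minimax estimator transfers \emph{every} sparse imputation model to the unlabeled data. This gives a list of about $(p+q)^s$ candidate risk models, one of which is as accurate as if all $N$ charts had been reviewed. The labels cannot tell which one it is, so we calibrate the debiasing direction against all of them. Balancing weights against a class of possible errors is a known way to reduce bias \citep{HW,GYCF}. What is specific here is the class, whose entropy is governed by $s$ although its members are much denser. To handle a dense vector under mis-specification we use an online scheme based on Blackwell approachability \citep{Bl}, with an exponential potential as in online multicalibration \citep{GJNPR}. Our hardness proof is in the tradition of \citet{BR} and \citet{GMZ}. It borrows Gaussianization from \citet{MW} and cloning from \citet{BBH}. One step plants a negative correlation, which \citet{BB} did by a different method. The particular difficulty is to produce a labeled and an unlabeled sample from the same population.

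Section \ref{sec:setup} defines the problem, Section \ref{sec:method} gives the estimators, and Section \ref{sec:theory} states the results and their scope. All proofs are in the Supplementary Material.

\section{Settings and Notations}\label{sec:setup}

Let $W=(X\T,S\T)\T$. Of $N$ independent copies of $(W,Y)$, we observe every $W_i$ and the outcomes $Y_1,\dots,Y_n$. With $\Sigma=\E(XX\T)$, the working risk model and the working imputation model have coefficients
\[
\beta_0=\Sigma^{-1}\E(XY),\qquad \gamma_0=\{\E(WW\T)\}^{-1}\E(WY).
\]
Neither conditional mean is assumed to be linear, and $Y$ may be binary. Because $X$ is part of $W$,
\begin{equation}\label{eq:transfer}
\Sigma\beta_0=\E(XW\T)\gamma_0 .
\end{equation}
For a new covariate vector $x$, scaled so that $\|x\|_2=1$, the target and its debiasing direction are
\[
\theta=x\T\beta_0,\qquad u_0=\Sigma^{-1}x .
\]
We suppose that $\|\gamma_0\|_0\le s$, $\|\beta_0\|_0\le s_\beta$ and $\|u_0\|_0\le s_u$ for positive integers $s,s_\beta,s_u$, and put $k=s_\beta\wedge s_u$. The larger of $s_\beta$ and $s_u$ may equal $p$. With $L=\log(p+q+N)$, the two rates of this paper are
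\[
\rs=\frac1{\sqrt n}+\frac{kL}{N}+\frac{(k\wedge s)L}{\sqrt{nN}},
\qquad
\rc=\frac1{\sqrt n}+\frac{kL}{N}+\frac{\sqrt{k(k\wedge s)}\,L}{\sqrt{nN}} .
\]

\noindent\textbf{Notations.}
All sizes may depend on $n$, and limits are taken as $n\to\infty$. We use the Orlicz norms $\|V\|_{\psi_j}=\inf\{t>0:\E\exp(|V/t|^j)\le2\}$ for $j=1,2$. For a random vector we take the supremum over its unit linear forms. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the constants in our assumptions. In the upper bounds, ``with high probability'' means with probability at least $1-Ce^{-L}$ for all large $n$. The vectors $e_j$ form the standard basis, and $\one_T$ is the indicator vector of a set $T$.

\section{Methodology}\label{sec:method}

The procedures use the sparsity bounds and the constant $K$ of Assumption \ref{ass:design} below.

\subsection{Two Solvers for a Moment Equation}\label{sec:solvers}

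Suppose that a fold of the data provides $m$ independent copies of $(Z,\xi)$. Here $Z$ is $X$ or $W$, and $\xi$ is a vector of the same dimension with $\|\xi\|_{\psi_1}\le K^5$. We want to solve $\Sigma_Zb=\E\xi$, where $\Sigma_Z=\E(ZZ\T)$. The solution has norm at most $R=K^6$. We are also given a finite list $\cA$ of unit vectors along which the equation should hold accurately. Put $h=L+\log(1+|\cA|)$, let $\hat\Sigma_Z$ and $\bar\xi$ be the sample moments, and let $C_1,C_2$ be large constants.

The first solver is meant for a sparse solution. It is a Lasso with extra constraints:
\begin{align*}
\Las(\xi,\cA)\in\arg\min_b\ &\tfrac12b\T\hat\Sigma_Zb-b\T\bar\xi+2C_1\sqrt{L/m}\,\|b\|_1\\
\text{subject to }\ &\|b\|_2\le R,\qquad |a\T(\hat\Sigma_Zb-\bar\xi)|\le C_1\sqrt{h/m}\quad(a\in\cA).
\end{align*}
It returns zero if the constraints are infeasible.

The second solver needs no sparsity. Its test vectors are the $\pm e_j$, to which we assign $h_a=L$, and the members of $\pm\cA$, to which we assign $h_a=h$. For each test vector $a$, set $\eta_a=\sqrt{h_a/m}$ and $w_{a,0}=e^{-h_a}$. For $i=1,\dots,m$ compute
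\begin{equation}\label{eq:cal}
\begin{gathered}
v_i=\sum_a\eta_aw_{a,i-1}\,a,\qquad b_i=Rv_i/\|v_i\|_2,\qquad \zeta_i=\xi_i-Z_iZ_i\T b_i,\\
w_{a,i}=w_{a,i-1}\exp(\eta_aa\T\zeta_i-C_2\eta_a^2),
\end{gathered}
\end{equation}
with $b_i=0$ if $v_i=0$. The output is $\Cal(\xi,\cA)=m^{-1}\sum_ib_i$. It need not be close to the solution, but it nearly satisfies the \emph{population} equation along every test vector. For either solver we omit $\cA$ when it is empty.

\subsection{List-Calibrated SAS Estimation}

Split the labeled data evenly into $\cI_1,\cI_2$ and the unlabeled data evenly into $\cJ_1,\cJ_2,\cJ_3$. We distinguish Case A, $s_\beta\le s_u$, from Case B, $s_u<s_\beta$. We take $Z=X$ except in Step 1. First suppose that $k\ge s$.

\medskip\noindent\textbf{Step 1 (imputation).}
Compute $\Las(WY)$ on $\cI_1$ with $Z=W$. Let $\hat\gamma$ be its projection onto the Euclidean ball of radius $K^3$.

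\medskip\noindent\textbf{Step 2 (transfer).}
On $\cJ_1$, define a risk model $b(\gamma)$ for each imputation model $\gamma$ in that ball. In Case A, $b(\gamma)$ keeps the $k$ entries of $\Las(XW\T\gamma)$ that are largest in absolute value. In Case B,
\[
b(\gamma)=\Cal(XW\T\hat\gamma)+\|\gamma-\hat\gamma\|_2\;\Cal\Big(XW\T\frac{\gamma-\hat\gamma}{\|\gamma-\hat\gamma\|_2}\Big),
\]
where the second term is zero at $\gamma=\hat\gamma$. In both cases put $\hat\beta=b(\hat\gamma)$.

\medskip\noindent\textbf{Step 3 (calibration).}
Let $\Gamma$ be an $N^{-1}$-net of the $s$-sparse vectors in the ball, with $\log|\Gamma|\lesssim sL$. Set
\[
\cA=\{x\}\cup\Big\{\frac{b(\gamma)-\hat\beta}{\|b(\gamma)-\hat\beta\|_2}:\ \gamma\in\Gamma,\ b(\gamma)\ne\hat\beta\Big\}.
\]
On $\cJ_2$, compute $\hat u=\Cal(x,\cA)$ in Case A and $\hat u=\Las(x,\cA)$ in Case B.

\medskip\noindent\textbf{Step 4 (correction).}
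With $\psi_i=\hat u\T X_i(Y_i-W_i\T\hat\gamma)$ and $\varphi_i=\hat u\T X_i(W_i\T\hat\gamma-X_i\T\hat\beta)$, define
\begin{equation}\label{eq:est}
\thl=x\T\hat\beta+\frac1{|\cI_2|}\sum_{i\in\cI_2}\psi_i+\frac1{|\cJ_3|}\sum_{i\in\cJ_3}\varphi_i .
\end{equation}
This step is the correction of \citet{HGC}. The squared standard error $\widehat{\mathrm{se}}^2$ is the sum of the usual variance estimates of the two sample means.

\medskip
The estimator $\thp$ is defined in the same way with $\cA=\{x\}$. It involves two convex programs and one pass of \eqref{eq:cal} with $O(p)$ test vectors, so it runs in polynomial time.

When $k<s$, no list is needed and we let the two estimators coincide. We take $\cA=\{x\}$ and compute $\hat\beta$ directly on $\cI_1$, with $XY$ in place of $XW\T\hat\gamma$.

\section{Theory}\label{sec:theory}

\subsection{Assumptions}

\begin{assumption}\label{ass:design}
For a fixed $K\ge10$, we have $\|W\|_{\psi_2}\le K$, $\|Y\|_{\psi_2}\le K$ and $\E(WW\T)\succeq K^{-1}I$.
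\end{assumption}

\begin{assumption}\label{ass:size}
$N\ge2n$, $sL=o(n)$ and $kL=o(N)$.
\end{assumption}

Let $\cP$ be the class of laws that satisfy Assumption \ref{ass:design} and the three sparsity bounds. On $\cP$ the vectors $\beta_0,\gamma_0,u_0$ have norm at most $K^3$. Assumption \ref{ass:size} asks that the imputation model be estimable from the labels, and that the sparser of $\beta_0$ and $u_0$ be estimable from $N$ complete records.

\subsection{The Minimax Rate}

\begin{theorem}[Upper bounds]\label{thm:upper}
Under Assumption \ref{ass:size}, uniformly over unit vectors $x$ and over $\cP$,
\[
\thl-\theta=O_p(\rs),\qquad \thp-\theta=O_p(\rc).
\]
\end{theorem}

\begin{corollary}[Confidence intervals]\label{cor:ci}
Suppose also that $\E\{(v\T X)^2(Y-W\T\gamma_0)^2\}\ge K^{-1}$ for all unit $v$, and that $kL=o(N/\sqrt n)$. If $(k\wedge s)^2L^2=o(N)$, then $(\thl-\theta)/\widehat{\mathrm{se}}$ converges in law to $N(0,1)$. If $k(k\wedge s)L^2=o(N)$, the same holds for $\thp$.
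\end{corollary}

Each term of $\rs$ is necessary, including its logarithm.

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Let Assumption \ref{ass:size} hold with $x=e_1$, $s,k\ge2$, $q\ge1$, $p\ge k^3$ and $\log p\asymp L$. Then for some $c>0$,
\[
\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{P\in\cP}P\big(|\hat\theta-\theta|\ge c\,\rs\big)\ge\tfrac14 .
\]
\end{theorem}

Without surrogates we have $\gamma_0=\beta_0$, so we may take $s=s_\beta$. The parts of the proof that do not involve $S$ then give the minimax rate $n^{-1/2}+(s_\beta\wedge s_u)L/\sqrt{nN}$ for $s_\beta L=o(n)$. This improves the term $s_\beta\log(p)/n$ of \citet{CZ} and supplies a matching lower bound.

\subsection{The Polynomial Time Rate}

We use the usual form of the planted clique hypothesis, as in \citet{GMZ}.

\begin{hypothesis}
Let $d\to\infty$ and $\limsup\log\kappa/\log d<1/2$. Consider testing the random graph $G(d,1/2)$ against the same graph with a clique planted on $\kappa$ uniformly chosen vertices. For every sequence of randomized polynomial time tests, the sum of the two error probabilities has lower limit at least $2/3$.
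\end{hypothesis}

As is customary, we work in a model with exact real arithmetic and Gaussian sampling; see \citet{MW} for discretization.

\begin{theorem}[Computational lower bound]\label{thm:pc}
Let Assumption \ref{ass:size} hold with $x=e_1$, $s,k\ge2$, $N\le n^2$ and $N^6\le p,q\le N^{C}$. Under the planted clique hypothesis, for every $\delta>0$ and every randomized polynomial time estimator $\hat\theta$,
\[
\liminf_{n\to\infty}\ \sup_{P\in\cP}P\big(|\hat\theta-\theta|\ge n^{-\delta}\rc\big)\ge\tfrac14 .
\]
\end{theorem}

For example, let $N=n^2$, $s=n^{0.9}$ and $k=n^{1.4}$. Then $\thl$ is asymptotically normal at the rate $n^{-1/2}$, while the best polynomial time rate is $n^{-0.35+o(1)}$.

The hard laws are simple. Write $X=(X_1,X_-\T)\T$, let $X_1,S,E,E_0$ be independent standard Gaussian variables and vectors, and set
\begin{equation}\label{eq:hard}
Y=\epsilon\,b\T S+\sqrt{1-\epsilon^2}\,E_0,\qquad X_-=(\sigma\,b\T S+\pi X_1)\,a+E,
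\end{equation}
where $a$ and $b$ are sparse unit vectors. A group of surrogates predicts the outcome. A group of predictors is associated both with these surrogates and with $X_1$. Adjusting for that group gives $X_1$ the coefficient $-\epsilon\sigma\pi/(1+\sigma^2)$. We take $\epsilon\approx\sqrt{s/n}$ and $\pi\approx\sqrt{k/N}$, so that these two associations are at noise level. The third is a sparse canonical correlation between $S$ and $X$, which exhaustive search can find but which hides a planted clique.

Both lower bounds use only Gaussian laws in which $\beta_0$ and $u_0$ are both $k$-sparse. They also hold for binary outcomes. Indeed, replacing $Y$ by its sign multiplies $\beta_0$ and $\gamma_0$ by $\{2/(\pi_\circ\E Y^2)\}^{1/2}$, where $\pi_\circ=3.14\ldots$, and adds no information.

\subsection{Comparison with the SAS Dimension Condition}

For $k\ge s$, and ignoring logarithms and factors $n^{o(1)}$, the cohort size needed for $\sqrt n$-inference is as follows.
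\begin{center}
\begin{tabular}{lll}
\hline
Estimators & Cohort size & Necessity\\
\hline
All & $N\gg k\sqrt n+s^2$ & unconditional\\
Polynomial time & $N\gg k\sqrt n+ks$ & planted clique, for $N\le n^2$\\
\hline
\end{tabular}
\end{center}
Thus the first condition in \eqref{eq:hgc} is not needed for the identity link. If the first two conditions hold, then $\thp$ shows that the third can be dropped. Once $\sqrt n\ll s\ll k$, the product $ks$ is the binding requirement for polynomial time methods, and only for them.

The gap needs both features of the SAS design. Without surrogates we may take $k\le s$, and then $\rc=\rs$. If $N\asymp n$, both rates are of order $n^{-1/2}+kL/n$.

Our results have three limitations. First, for $N\gg n^2$ we know the minimax rate but have not proved that $\rc$ is optimal in polynomial time. Second, the lower bounds concern large dimensions, and we have not optimized the exponent $6$ in Theorem \ref{thm:pc}. Third, for a nonlinear link the correction \eqref{eq:est} has an additional Taylor remainder of order $s_\beta L/N+sL/n$. This dominates the product term, so we claim no gap for logistic regression.

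\appendix
\section*{Supplementary Material}

Appendix \ref{app:main} proves the theorems and the corollary. Appendix \ref{app:aux} proves the two lemmas on the solvers.

\section{Proofs of Main Results}\label{app:main}

\subsection{Proof of Theorem \ref{thm:upper}}

We need the following guarantees in the setting of Section \ref{sec:solvers}. In both lemmas the list $\cA$ is nonrandom and $h=o(m)$.

\begin{lemma}\label{lem:las}
Let $b_*$ be $t$-sparse with $\|b_*\|_2\le R$, $tL=o(m)$ and $\|\E\xi-\Sigma_Zb_*\|_2\le\varrho=o(1)$. Put $\Delta=\Las(\xi,\cA)-b_*$.
\begin{enumerate}
\item[(a)] If $\cA$ is empty or $\varrho=0$, then $\|\Delta\|_2\lesssim\sqrt{tL/m}+\varrho$ with high probability.
\item[(b)] If $\varrho=0$, then for each fixed $a\in\cA$, with high probability,
\[
\|\Delta\|_1\lesssim t\sqrt{L/m},\qquad |a\T\Sigma_Z\Delta|\lesssim\sqrt{h/m}+tL/m .
\]
\end{enumerate}
\end{lemma}

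\begin{lemma}\label{lem:cal}
The vector $\bar b=\Cal(\xi,\cA)$ has norm at most $R$. With high probability,
\[
\|\Sigma_Z\bar b-\E\xi\|_\infty\lesssim\sqrt{L/m},\qquad \max_{a\in\cA}|a\T(\Sigma_Z\bar b-\E\xi)|\lesssim\sqrt{h/m}.
\]
\end{lemma}

We apply these lemmas a bounded number of times, each time conditionally on the folds used earlier. Write $\lambda=\sqrt{L/N}$ and $\varrho_n=\sqrt{sL/n}$.

\subsubsection*{Part 1: Reduction to the bias}

The vectors $\hat\gamma,\hat\beta,\hat u$ have bounded norms and depend only on $\cI_1,\cJ_1,\cJ_2$. Given these folds, the estimator \eqref{eq:est} has variance $O(1/n)$ and mean $x\T\hat\beta+\hat u\T\Sigma(\beta_0-\hat\beta)$. Its conditional bias is therefore
\[
\mathrm{Bias}=(\hat u-u_0)\T\Sigma(\beta_0-\hat\beta).
\]
It suffices to bound this by the last two terms of $\rs$ or $\rc$. With either choice of list, the lemmas give
\begin{equation}\label{eq:u}
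\begin{aligned}
&\text{Case A:}&&\|\Sigma(\hat u-u_0)\|_\infty\lesssim\lambda;\\
&\text{Case B:}&&\|\hat u-u_0\|_1\lesssim k\lambda,\qquad\|\hat u-u_0\|_2\lesssim\sqrt k\lambda .
\end{aligned}
\end{equation}
Keeping the $k$ largest entries of a vector at most doubles its Euclidean distance to a $k$-sparse vector. The difference is then $2k$-sparse, so its $\ell_1$ norm is at most $\sqrt{2k}$ times its $\ell_2$ norm.

Suppose $k<s$. Then $kL=o(n)$, and the lemmas on $\cI_1$ give $\|\hat\beta-\beta_0\|_1\lesssim k\sqrt{L/n}$ in Case A and $\|\Sigma(\hat\beta-\beta_0)\|_\infty\lesssim\sqrt{L/n}$ in Case B. By \eqref{eq:u} and H\"older's inequality, $|\mathrm{Bias}|\lesssim kL/\sqrt{nN}$, as required.

From now on let $k\ge s$. Lemma \ref{lem:las}(a) gives $\|\hat\gamma-\gamma_0\|_2\lesssim\varrho_n$. By \eqref{eq:transfer}, for every $\gamma$,
\begin{equation}\label{eq:lip}
\|\E(XW\T)\gamma-\Sigma\beta_0\|_2\le K^2\|\gamma-\gamma_0\|_2 .
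\end{equation}

\subsubsection*{Part 2: The polynomial time estimator}

In Case A, Lemma \ref{lem:las}(a) and \eqref{eq:lip} give
\begin{equation}\label{eq:betaA}
\|\hat\beta-\beta_0\|_2\lesssim\sqrt k\lambda+\varrho_n .
\end{equation}
Hence $|\mathrm{Bias}|\lesssim\lambda\|\hat\beta-\beta_0\|_1\lesssim k\lambda^2+\sqrt k\lambda\varrho_n$. In Case B, write
\[
\Sigma(\beta_0-\hat\beta)=\{\Sigma\beta_0-\E(XW\T)\hat\gamma\}+\{\E(XW\T)\hat\gamma-\Sigma\hat\beta\}.
\]
The first bracket has $\ell_2$ norm $O(\varrho_n)$ by \eqref{eq:lip}. The second has $\ell_\infty$ norm $O(\lambda)$ by Lemma \ref{lem:cal}. Then \eqref{eq:u} gives the same bound as in Case A. Since $\sqrt k\lambda\varrho_n=\sqrt{ks}L/\sqrt{nN}$, this proves the claim for $\thp$.

\subsubsection*{Part 3: The list estimator}

Fix $\gamma^*\in\Gamma$ with $\|\gamma^*-\gamma_0\|_2\le1/N$, and let $b^*=b(\gamma^*)$. Then $\mathrm{Bias}=T_1+T_2$, where
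\[
T_1=(\hat u-u_0)\T\Sigma(\beta_0-b^*),\qquad T_2=(\hat u-u_0)\T\Sigma(b^*-\hat\beta).
\]
The list $\cA$ is determined by $\cI_1$ and $\cJ_1$, and it has $h\lesssim sL$. It contains the direction of $b^*-\hat\beta$ unless that vector is zero. We need no guarantee on the accuracy of the other candidates.

In Case A, Lemma \ref{lem:las}(a) with $\varrho=K^2/N$ gives $\|b^*-\beta_0\|_2\lesssim\sqrt k\lambda$ and hence $\|b^*-\beta_0\|_1\lesssim k\lambda$. So $|T_1|\lesssim k\lambda^2$ by \eqref{eq:u}. Lemma \ref{lem:cal}, \eqref{eq:betaA} and $s\le k$ give
\[
|T_2|\lesssim\sqrt s\lambda\,\|b^*-\hat\beta\|_2\lesssim\sqrt s\lambda(\sqrt k\lambda+\varrho_n)\le k\lambda^2+\sqrt s\lambda\varrho_n .
\]

In Case B, apply Lemma \ref{lem:cal} to the two terms that define $b^*$. This gives $\|\Sigma b^*-\E(XW\T)\gamma^*\|_\infty\lesssim\lambda$. By \eqref{eq:lip} we get $\|\Sigma(b^*-\beta_0)\|_\infty\lesssim\lambda$, and again $|T_1|\lesssim k\lambda^2$. By construction, $\|b^*-\hat\beta\|_2\le R\|\gamma^*-\hat\gamma\|_2\lesssim\varrho_n$. Lemma \ref{lem:las}(b) therefore gives
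\[
|T_2|\lesssim(\sqrt s\lambda+k\lambda^2)\varrho_n .
\]
In both cases $|\mathrm{Bias}|\lesssim kL/N+sL/\sqrt{nN}$. \qed

\subsection{Proof of Corollary \ref{cor:ci}}

The stated conditions make the bias $o_p(n^{-1/2})$. Since $x\in\cA$, the lemmas give $x\T\Sigma\hat u=1+o_p(1)$. Hence $\|\hat u\|_2\ge1/(2K^2)$ with probability tending to one.

Condition on $\cI_1,\cJ_1,\cJ_2$. The variable $\hat u\T X(Y-W\T\gamma_0)$ has mean zero and variance at least $\|\hat u\|_2^2/K$. It differs from $\psi$ by $O(\|\hat\gamma-\gamma_0\|_2)=o_p(1)$ in $L_2$. So the conditional variance of the estimator is of exact order $1/n$. The $\psi_i$ and $\varphi_i$ are conditionally independent with bounded fourth moments. Lyapunov's theorem gives asymptotic normality, and Chebyshev's inequality gives consistency of the two sample variances. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

For each term of $\rs$ we give a null law with $\theta=0$ and a mixture of alternatives with a common value $\theta_1$ of the order of that term. If the two distributions of the data are within total variation $1/2$, then every estimator has error at least $|\theta_1|/2$ with probability at least $1/4$ under one of the laws. Throughout, $X_1,S,E,E_0$ are independent and standard Gaussian.

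For the term $n^{-1/2}$, take $X_-=E$ and compare $Y=E_0$ with $Y=n^{-1/2}X_1+E_0$. The Kullback--Leibler divergence is $1/2$, and Pinsker's inequality applies.

For the other two terms we use sparse mixtures, as do \citet{CG}. Let $a=\one_U/\sqrt t$ for a uniformly random $t$-subset $U$ of the coordinates of $X_-$. Let $\pi^2=ct\log (p)/N$ for a small constant $c$.
\begin{enumerate}
\item[(i)] Take $t=k-1$, $\epsilon=0$, and
\[
X_-=\pi(X_1+S_1)a+E,\qquad Y=S_1+E_0 .
\]
Then $\gamma_0$ is $1$-sparse and $\E(Y\mid X)=\pi(a\T X_--\pi X_1)/(1+\pi^2)$. So $|\theta_1|\asymp kL/N$.
\item[(ii)] Take $t=(k\wedge s)-1$, $\epsilon^2=ct\log (p)/n$, and
\[
X_-=\pi X_1a+E,\qquad Y=\epsilon\,a\T E+\sqrt{1-\epsilon^2}\,E_0 .
\]
Then $\E(Y\mid W)=\E(Y\mid X)=\epsilon(a\T X_--\pi X_1)$. So $|\theta_1|\asymp(k\wedge s)L/\sqrt{nN}$.
\end{enumerate}
In each family the null is obtained by setting $\pi=\epsilon=0$. Assumption \ref{ass:size} gives $\pi,\epsilon\to0$, so Assumption \ref{ass:design} holds. The matrix $\Sigma$ is the identity on the orthogonal complement of $e_1$ and $(0,a\T)\T$, so $u_0$ is $(t+1)$-sparse. All these laws thus belong to $\cP$.

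Let $V$ be the observed part of $(X_1,S,Y)$ for one record. Its law is the same under the null and the alternative, and under the null it is independent of $X_-$. The likelihood ratio of the record has the form $\ell(V,a\T X_-)$. In its expansion in orthonormal Hermite polynomials of the second argument, the constant coefficient is one. Call the other coefficients $c_j(V)$. For two draws $a,a'$ we have $0\le a\T a'\le1$, so under the null
\[
\E\{\ell(V,a\T X_-)\,\ell(V,a'^\top X_-)\}=1+\sum_{j\ge1}(a\T a')^j\,\E c_j(V)^2\le1+(a\T a')\chi_1^2 .
\]
Here $\chi^2_1$ is the chi-square divergence for one record. It compares two centered Gaussian laws in dimension at most four, one of which is fixed and nondegenerate. Their covariances differ by $O(\pi+\epsilon)$ for a labeled record and by $O(\pi)$ for an unlabeled one. Hence $\chi_1^2$ is at most $C(\pi^2+\epsilon^2)$ and $C\pi^2$, respectively.

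Since $a\T a'=|U\cap U'|/t$, the chi-square divergence of the whole mixture satisfies
\[
1+\chi^2\le\E\exp\{C(N\pi^2+n\epsilon^2)a\T a'\}\le\E\,p^{2Cc|U\cap U'|}\le\Big(1+\frac{t\,p^{2Cc}}{p-1}\Big)^t .
\]
The last step uses that the moment generating function of a hypergeometric variable is at most that of the corresponding binomial \citep[Theorem 4]{Ho}. As $t\le p^{1/3}$, the bound tends to one when $2Cc<1/3$. \qed

\subsection{Proof of Theorem \ref{thm:pc}}

Here $L=O(\log n)$, and Theorem \ref{thm:lower} applies. If $k<s$ or $ks<N$, then $\rc\lesssim L\,\rs$ and we are done. Otherwise $\rc\le\rs+L\sqrt{ks/(nN)}$. Passing to subsequences, it suffices to assume
\[
k\ge s,\qquad ks\ge N,
\]
and to prove the lower bound with threshold $\theta_*=n^{-2\nu}\sqrt{ks/(nN)}$ for each fixed $\nu\in(0,1/2)$. Note that $s\ge N/k\to\infty$. We map a graph to a data set in Parts 1--5 and apply the estimator in Part 6. Below, ``noise'' means independent $N(0,1)$ entries.

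\subsubsection*{Part 1: Parameters}

Put
\[
\kappa=\Big\lceil\tfrac12\max(s,N/s)\Big\rceil,\quad d=\lceil\kappa^{2+\nu}\rceil,\quad d_1=\Big\lfloor\frac{ds}{4\kappa}\Big\rfloor,\quad J=\Big\lfloor\frac{k-1}{\kappa}\Big\rfloor,\quad\mu=\frac1{\log d}.
\]
For large $n$ we have $\sqrt N/2\le\kappa\le k-1$, $J\kappa\asymp k$ and $N/2\le s\kappa\le n^2$. The last inequality uses $N\le n^2$. Consequently
\begin{equation}\label{eq:sizes}
d_1\asymp s\kappa^{1+\nu},\qquad N\le d_1\lesssim n^2\kappa^\nu,\qquad Jd=o(N^3).
\end{equation}
The input is a graph on $d$ vertices, possibly with a planted $\kappa$-clique. Let $V_1$ be the first $d_1$ vertices and $V_2$ the rest. Let $T$ and $U$ be the parts of the clique in $V_1$ and $V_2$; both are empty under the null.

Under the alternative, $t=|T|$ has mean $\bar t=d_1\kappa/d$, where $\bar t\le s/4$ and $\bar t\sim s/4$. Its variance is at most $s$. So with probability tending to one,
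\begin{equation}\label{eq:t}
|t-\bar t|\le\min(s/8,\sqrt n).
\end{equation}
We condition on such a clique. Then $t\asymp s$, $t\le s$ and $\kappa/4\le|U|\le\kappa$.

\subsubsection*{Part 2: From the graph to a Gaussian matrix}

Let $\phi$ and $\phi_1$ be the densities of $N(0,1)$ and $N(\sqrt2\mu,1)$. For each pair of vertices $v<w$, draw $A_{vw}$ from $\phi_1$ if the edge is present. Otherwise draw it from the density proportional to $(2\phi-\phi_1)_+$. This is done by rejection sampling from $\phi$, with acceptance probability at least $1/2$. For a pair that is not inside the clique, the law of $A_{vw}$ is within total variation
\[
\int(\phi_1-2\phi)_+\le\exp(-c\log^2d)=o(d^{-2})
\]
of $\phi$. With fresh noise $A'_{vw}$, set $M_{vw}=(A_{vw}+A'_{vw})/\sqrt2$ and $M_{wv}=(A_{vw}-A'_{vw})/\sqrt2$. Fill the diagonal with noise. Up to total variation $o(1)$, the matrix $M$ has independent Gaussian entries of variance one, and
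\[
\E M_{V_1V_1}=\mu B,\quad B=\one_T\one_T\T-\operatorname{diag}(\one_T),\qquad \E M_{V_1V_2}=\mu\one_T\one_U\T .
\]

We will use the following operation twice. Let $M'$ be a block of $M$, and let $D$ be a known matrix, independent of $M'$, with $\|D\|_\op\le1$. With fresh noise $E'$,
\begin{equation}\label{eq:mult}
DM'+(I-DD\T)^{1/2}E'=D\,\E M'+E'',
\end{equation}
where $E''$ is noise. Indeed, given $D$ and anything else independent of $(M',E')$, the columns of $E''$ are independent centered Gaussians with covariance $DD\T+I-DD\T=I$. In particular $E''$ is independent of those variables. In both uses the norm condition fails with probability $o(1)$, in which case the reduction outputs arbitrary data.

\subsubsection*{Part 3: Labels and surrogates}

Let
\[
\tau=\min\Big\{\frac1n,\frac{\mu}{3\sqrt{d_1}}\Big\},\qquad \eta^2=\tau-\frac{\tau^2(\bar t-2)}2 .
\]
Then $\eta^2\sim\tau$ and $\eta^2\le1/n$. Draw noise $y\in\R^n$, which serves as the labels, and noise $G\in\R^{n\times d_1}$. With probability tending to one, $\|G\|_\op\le3\sqrt{d_1}$. Apply \eqref{eq:mult} to $M_{V_1V_1}$ with $D=-\tau G/\mu$ to obtain $-\tau GB+E''$. Define an $N\times d_1$ matrix $\mathbf S$ whose first $n$ rows are
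\[
\eta\,y\one\T+(G-\tau GB+E'')/\sqrt2
\]
and whose other rows are fresh noise.

The term $\eta y\one\T$ correlates the surrogates with the labels. It also correlates them with each other, which does not happen in the unlabeled rows. The term $-\tau GB$ cancels this effect on $T$. On $T\times T$ we have $B^2=(t-2)\one\one\T+I$. So the $T$-coordinates of a labeled row have covariance
\[
\eta^2\one\one\T+I-\tau B+\tfrac12\tau^2B^2=\big(1+\tau+\tfrac12\tau^2\big)I+\tfrac12\tau^2(t-\bar t)\one\one\T,
\]
and their covariance with the label is $\eta\one$.

Compare this with the Gaussian law in which the displayed matrix is replaced by $I$. All eigenvalues of that joint covariance tend to one, because $\eta^2t\to0$. The Kullback--Leibler divergence per row is therefore at most a constant times the squared Frobenius distance between the covariances. By \eqref{eq:t}, the total over the $n$ independent rows is at most
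\[
Cn\{\tau^2t+\tau^4t^2(t-\bar t)^2\}\lesssim s/n+s^2/n^2\to0 .
\]
Hence $(y,\mathbf S_T)$ is within total variation $o(1)$ of a semi-supervised sample with $S_T\sim N(0,I)$ and $Y=\eta\one\T S_T+\sqrt{1-\eta^2t}\,E_0$.

Given $(y,\mathbf S_T)$, the columns outside $T$ are independent Gaussians with identity covariance and mean $(\eta y\T,0)\T$. Finally, $N\le d_1$ and $\|\tau B\|_\op=o(1)$. The triangle inequality then gives $\|\mathbf S\|_\op\le10\sqrt{d_1}$ with probability tending to one.

\subsubsection*{Part 4: Predictors}

Draw noise $x_1\in\R^N$, which serves as the first predictor. Apply \eqref{eq:mult} to $M_{V_1V_2}$, with $D$ the vertical stack of $J$ copies of $\mathbf S/(10\sqrt{Jd_1})$. Cut each resulting column into $J$ vectors of length $N$, and add $x_1/\sqrt N$ to each. For every $w\in V_2$ this gives $J$ predictor columns of the form
\[
\alpha\,1\{w\in U\}\,\mathbf S\one_T+x_1/\sqrt N+\text{noise},\qquad\alpha=\frac{\mu}{10\sqrt{Jd_1}} .
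\]
The noise vectors are independent of each other and of $(y,\mathbf S,x_1)$.

\subsubsection*{Part 5: Dilution}

Call a constructed column \emph{spurious} if it comes from a vertex outside the clique. Spurious columns are correlated with $y$ or $x_1$, which would violate the sparsity bounds. We hide them as follows. Give each constructed column other than $x_1$ its own block of $N^3$ columns. Put it at a uniformly random position in the block, and fill the other positions with noise. By \eqref{eq:sizes} this uses $o(N^6)$ columns. Add noise columns to reach the dimensions $p$ and $q$.

Condition on $y$, $x_1$ and the blocks that come from the clique. The spurious columns are then independent with laws $N(z,I_N)$, where $z=(\eta y\T,0)\T$ or $z=x_1/\sqrt N$. With probability tending to one, $\|z\|_2^2\le2$ for both choices. Relative to pure noise, the likelihood ratio of a spurious block is an average of $N^3$ independent variables with mean one and variance $e^{\|z\|_2^2}-1$. There are at most $Jd$ such blocks. Their joint chi-square divergence from pure noise is thus at most
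\[
(1+e^2/N^3)^{Jd}-1\to0 .
\]
So all spurious blocks may be replaced by noise at a cost $o(1)$ in total variation.

\subsubsection*{Part 6: Conclusion}

Under the null every constructed column is spurious. The output is then within total variation $o(1)$ of a sample in which all variables are independent standard Gaussians. This law lies in $\cP$ and has $\theta=0$.

Under the alternative, condition also on the positions of the columns that come from the clique. The predictor columns among them are generated from $(\mathbf S_T,x_1)$ and independent noise. So the replacement in Part 3 still costs only $o(1)$. The output is therefore within total variation $o(1)$ of a semi-supervised sample from \eqref{eq:hard}. There $b$ and $a$ are normalized indicators of $t\le s$ and $J|U|\le k-1$ coordinates, and
\[
\epsilon^2=\eta^2t\asymp\tau s,\qquad \sigma^2=\alpha^2tJ|U|\asymp\mu^2\kappa^{-\nu},\qquad\pi^2=J|U|/N\asymp k/N .
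\]
All three tend to zero, so Assumption \ref{ass:design} holds. In \eqref{eq:hard} the variable $a\T X_--\pi X_1=\sigma b\T S+a\T E$ is independent of $X_1$. Hence
\[
\E(Y\mid W)=\epsilon\,b\T S,\qquad \E(Y\mid X)=\frac{\epsilon\sigma}{1+\sigma^2}(a\T X_--\pi X_1).
\]
So $\gamma_0$ is $s$-sparse and $\beta_0$ is $k$-sparse. As in the proof of Theorem \ref{thm:lower}, $u_0$ is $k$-sparse. The law thus lies in $\cP$. By \eqref{eq:sizes} we have $\tau\gtrsim\mu\kappa^{-\nu/2}/n$, and so
\[
|\theta|=\frac{\epsilon\sigma\pi}{1+\sigma^2}\gtrsim\mu^{3/2}\kappa^{-3\nu/4}\sqrt{\frac{ks}{nN}} .
\]
Since $\kappa\le n^2$, this exceeds $2\theta_*$ for large $n$.

Suppose that along a subsequence a polynomial time estimator satisfied $\sup_{\cP}P(|\hat\theta-\theta|\ge\theta_*)<1/4$. Run it on the output, and declare a clique if $|\hat\theta|\ge\theta_*$. Since $N\le d$ and $p,q\le N^C$, this test takes time polynomial in $d$. Its two error probabilities sum to at most $1/2+o(1)$, while $\log\kappa/\log d\to1/(2+\nu)<1/2$. This contradicts the planted clique hypothesis. \qed

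\section{Auxiliary Results}\label{app:aux}

\subsection{Proof of Lemma \ref{lem:las}}

Part (a) is the least squares form of the stability bound behind Theorem 1 of \citet{HGC}. We give the argument because of the extra constraints.

Let $\lambda=2C_1\sqrt{L/m}$. Write $\bar\xi-\hat\Sigma_Zb_*=r+e$, where $r$ is the mean, so that $\|r\|_2\le\varrho$. The summands of $e$ have bounded $\psi_1$ norm. For large $C_1$, Bernstein's inequality and a union bound give, with high probability,
\[
\|e\|_\infty\le\lambda/2,\qquad\max_{a\in\cA}|a\T e|\le C_1\sqrt{h/m}.
\]
So $b_*$ is feasible if $\cA$ is empty or $\varrho=0$. Compare the objective at $b_*+\Delta$ and at $b_*$, and use $\|b_*\|_1-\|b_*+\Delta\|_1\le2\sqrt t\|\Delta\|_2-\|\Delta\|_1$. This gives
\begin{equation}\label{eq:basic}
\Delta\T\hat\Sigma_Z\Delta+\lambda\|\Delta\|_1\le\omega\|\Delta\|_2,\qquad\omega=4\lambda\sqrt t+2\varrho .
\end{equation}

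Let $t'=\lceil\omega^2/\lambda^2\rceil$. Then $t'L=o(m)$ and $\|\Delta\|_1\le\sqrt{t'}\|\Delta\|_2$. Sort the entries of $\Delta$ by absolute value and cut them into blocks of size $t'$. The Euclidean norms of the blocks sum to at most $\|\Delta\|_2+\|\Delta\|_1/\sqrt{t'}\le2\|\Delta\|_2$. Bernstein's inequality, with a union bound over pairs of supports and $1/4$-nets, shows that with high probability
\[
|v\T(\hat\Sigma_Z-\Sigma_Z)v'|\lesssim\sqrt{t'L/m}=o(1)
\]
for all $t'$-sparse unit vectors $v,v'$. Hence $\Delta\T\hat\Sigma_Z\Delta\ge\|\Delta\|_2^2/(2K)$. Now \eqref{eq:basic} yields $\|\Delta\|_2\le2K\omega$ and $\|\Delta\|_1\le2K\omega^2/\lambda$. This proves (a) and the first bound in (b).

For the second bound, feasibility of both points gives $|a\T\hat\Sigma_Z\Delta|\le2C_1\sqrt{h/m}$. For the fixed vector $a$, Bernstein's inequality gives $\|(\hat\Sigma_Z-\Sigma_Z)a\|_\infty\lesssim\sqrt{L/m}$ with high probability. Therefore $|a\T(\hat\Sigma_Z-\Sigma_Z)\Delta|\lesssim\sqrt{L/m}\,\|\Delta\|_1\lesssim tL/m$. \qed

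\subsection{Proof of Lemma \ref{lem:cal}}

The norm bound holds because each $b_i$ has norm at most $R$. Let $\E_{i-1}$ denote expectation given the first $i-1$ pairs, which determine $b_i$. Put $\mu_i=\E_{i-1}\zeta_i=\E\xi-\Sigma_Zb_i$. The choice of $b_i$ ensures that
\begin{equation}\label{eq:blackwell}
v_i\T\mu_i\le\|v_i\|_2(\|\E\xi\|_2-R/K)\le0 .
\end{equation}

Conditionally, $a\T\zeta_i$ has $\psi_1$ norm at most $K^5+K^2R$. Also $\max_a\eta_a\to0$, so $1+\eta_aa\T\mu_i\ge1/2$ for large $n$. Thus, for $C_2\ge2C$,
\[
\E_{i-1}e^{\eta_aa\T\zeta_i}\le1+\eta_aa\T\mu_i+C\eta_a^2\le(1+\eta_aa\T\mu_i)\,e^{C_2\eta_a^2}.
\]
Let $\Phi_i=\sum_aw_{a,i}$. Summing over $a$ and using \eqref{eq:blackwell}, we get
\[
\E_{i-1}\Phi_i\le\Phi_{i-1}+v_i\T\mu_i\le\Phi_{i-1}.
\]
As $\Phi_0\le4$, Markov's inequality gives $\Phi_m\le e^L$ with probability at least $1-4e^{-L}$. On this event, since $m\eta_a^2=h_a\ge L$, every test vector satisfies
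\[
\eta_a\sum_ia\T\zeta_i\le(C_2+2)h_a .
\]

The martingale differences $a\T(\mu_i-\zeta_i)$ are conditionally sub-exponential, so $\E\exp\{\eta_a\sum_ia\T(\mu_i-\zeta_i)\}\le e^{Ch_a}$. Outside an event of probability at most $\sum_ae^{-2h_a}\le4e^{-L}$, we therefore have
\[
\eta_a\sum_ia\T(\mu_i-\zeta_i)\le(C+2)h_a\quad\text{for all }a.
\]
Add the last two displays and divide by $m\eta_a$. This gives $a\T(\E\xi-\Sigma_Z\bar b)\lesssim\sqrt{h_a/m}$. The test vectors come in opposite pairs, so both claims follow. \qed

\end{document}
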